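# Approximation and Non-parametric Estimation with ResNet-type CNNs under Deletion and Reordering of Residual Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

ResNet-type convolutional neural networks (CNNs) are known to attain optimal rates by emulating block-sparse fully-connected networks (FNNs), which are sums of $M$ small networks. We ask what rates remain possible if the network must stay accurate after any $k$ blocks are deleted and the others are run in any order.

Under the norm constraints used in the estimation theory of these CNNs, the optimal error on the $D$-variate $\beta$-Hölder class is $\min\{M,(M/k)^2\}^{-\beta/D}$, up to logarithmic factors. Thus $\sqrt M$ blocks can be lost at no cost in the rate, and this threshold is sharp. Block-sparse FNNs incur an additional error $k/M$, so they can be polynomially worse than the CNNs that emulate them. If each block moves by fewer than $w$ places, the optimal error of masked CNNs is $\min\{M,M^3/(wk^2)\}^{-\beta/D}$, up to a factor $M^{o(1)}$. We also obtain sharp results for the Barron class and for minimax regression.

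## 1. Introduction

Oono and Suzuki (2019) proved that ResNet-type CNNs with a constant number of channels are nearly minimax optimal for the Hölder class. They approximate the target by a block-sparse FNN and turn each summand into a residual block, which reads the input channel and adds to an accumulator. The resulting ResNet is literally an ensemble: its blocks commute, and removing a block removes one summand. They also introduced masked CNNs, whose identity connections can erase channels. All three architectures have the same rate in their theory.

Ensembles are also a common explanation for an empirical fact. Veit et al. (2016) deleted and reordered the blocks of trained ResNets and found that accuracy degrades only gradually. This suggests a question about the construction above. *How much approximation power can a ResNet keep if it has to survive these operations, and is an ensemble the best way to survive them?*

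Replicating every block $k+1$ times leaves only $M/(k+1)$ distinct blocks. We show that one can do much better. With $k$ deletions and displacements smaller than $w$, the effective number of blocks is

$$M_*(k,w):=\min\Big\{M,\ \frac{M^3}{wk^2}\Big\}.$$

In particular, it is $\min\{M,(M/k)^2\}$ when the order is arbitrary.

In our construction, each block casts a weak vote on the bits that describe the target near the input, and a later block rounds the tally. A block-sparse FNN can vote but cannot round, which separates the two architectures. The main difficulty is the converse, because blocks interact and could decode an error-correcting code as they run. With masks and a fixed order they can indeed do so. We prove that reordering limits every such strategy.

Our contributions are the following.

- We construct CNNs with constant channel size that store $\tilde\Omega(M_*(k,M))$ bits and whose output is unchanged by $k$ deletions and arbitrary reordering (Theorem 1).
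- We prove that no network in the norm regime of Oono and Suzuki can robustly store more than $\tilde O(M_*(k,w))$ bits (Theorem 2).
- We derive sharp rates for the Barron and Hölder classes, a polynomial separation from block-sparse FNNs, and the number of blocks needed for robust minimax estimation (Corollaries 1–3).
- We show that masked CNNs attain $M_*(k,w)$, up to $M^{o(1)}$, for every $w$ (Theorem 3 and Corollary 4).

## 2. Related Work

Table 1 summarizes our results for the Hölder class.

| Architecture | Order kept ($w=1$) | Any order ($w=M$) |
|---|---|---|
| Block-sparse FNN | $k/M+M_1^{-\beta/D}$ | $k/M+M_1^{-\beta/D}$ |
| ResNet-type CNN | between $M^{-\beta/D}$ and $M_1^{-\beta/D}$ | $M_1^{-\beta/D}$ |
| Masked CNN | $M^{-\beta/D+o(1)}$ | $M_1^{-\beta/D}$ |

*Table 1. Optimal errors up to logarithmic factors, with $M_1=\min\{M,(M/k)^2\}$ and $1\le k\le M^\kappa$ for a fixed $\kappa<1$.*

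Liu et al. (2021, 2022) extended the theory of Oono and Suzuki to Besov functions on manifolds and to Sobolev norms. These results concern intact networks. El Mhamdi and Guerraoui (2017) bounded the effect of worst-case neuron failures on a given network in terms of its weights. Yao (2026) studied Sobolev approximation when edges are dropped independently at random. We know of no earlier optimal rates under worst-case deletion and reordering of blocks.

The closest problem in coding theory is one-pass decoding in small space (Gupta and Zhang, 2023; Gupta et al., 2024). There the symbols keep their order and the decoder is randomized. The lower bound of Gupta et al. concerns recovery of the whole message. Our decoder is deterministic and recovers only the value at one point, and our lower bound comes from reordering. The recursion in Theorem 3 adapts their use of tensor codes.

Several other ideas are borrowed. Voting by sampled parities is due to Bruck and Smolensky (1992). Describing an object by the tests on which successive guesses fail appears in Aaronson (2005) and, with multiplicative weights, in Hardt and Rothblum (2010). Adversaries who intervene when a value function jumps are familiar from collective coin flipping (Cleve and Impagliazzo, 1993). Our circuit simulation uses bit extraction (Bartlett et al., 1998), packing into one neuron (Vardi et al., 2022), and shifts that avoid cell boundaries (Lu et al., 2021).

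## 3. Problem Setting

Fix $D\ge2$ and a filter size $K\in\{2,\dots,D\}$. Let $\mathcal X=[-1,1]^D$, equipped with the uniform probability measure, and let $\sigma$ be the ReLU. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log M$. All statements are for sufficiently large $M$, uniformly in $1\le k,w\le M$.

### 3.1 Networks

A convolutional layer maps $u\in\mathbb R^{D\times C}$ to

$$\Big(\sigma\Big(\sum_{r=1}^K\sum_{i=1}^C w_{r,j,i}\,u_{\alpha+r-1,i}-b_j\Big)\Big)_{\alpha\in[D],\,j\in[C]},$$

where $u_{\alpha,i}=0$ for $\alpha>D$. A *block* is a map $T_m=J_m+g_m$. Here $g_m$ is a composition of $L$ layers, and $J_m$ multiplies each channel by a fixed number in $\{0,1\}$.

A *masked CNN* places $x$ in the first channel and zeros in the others, applies $T_1,\dots,T_M$, and ends with an affine readout. It is a *plain* ResNet-type CNN if every $J_m$ is the identity. Let $B^{\rm conv}$ and $B^{\rm fc}$ bound the absolute values of the convolution and readout parameters, and put $\rho=(CKB^{\rm conv})^L$.

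A *block-sparse FNN* is a constant plus a sum of $M$ scalar ReLU networks, called blocks, each of depth $L$ and width $C$.

**Definition 1 (Admissible networks).** Fix $a\ge2$. A CNN is *admissible* if $L$, $C$, $M\rho$ and $\log B^{\rm fc}$ are at most $\log^aM$. A block-sparse FNN is admissible if $L,C\le\log^aM$ and its parameters are bounded by $\exp(\log^aM)$.

For CNNs, these are the conditions $\Lambda_2=\tilde O(M)$ and $\log\Lambda_1=\tilde O(1)$ under which Oono and Suzuki derive their estimation rates. Our lower bounds hold for every fixed $a$. Our upper bounds hold once $a$ is a sufficiently large constant.

### 3.2 Lesions

**Definition 2 (Lesions).** A *$(k,w)$-lesion* is a pair $\lambda=(\pi,S)$, where $\pi$ is a permutation of $[M]$ with $|\pi(t)-t|<w$ for all $t$, and $S\subset[M]$ has at most $k$ elements. The function $f^\lambda$ is obtained by running the blocks of $f$ in the order $\pi(1),\dots,\pi(M)$ and skipping those in $S$. No parameter is changed.

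For an FNN, a lesion just removes the summands in $S$. Given a target $f^\circ$ and a class $\mathcal C$, define

$$e_{f,f^\circ}(x)=\max_\lambda|f^\lambda(x)-f^\circ(x)|,\qquad \mathcal E_{k,w}(\mathcal C)=\sup_{f^\circ\in\mathcal C}\inf_f\|e_{f,f^\circ}\|_\infty .$$

The infimum is over admissible networks with $M$ blocks. A superscript indicates their architecture.

### 3.3 Tables

Let $\Gamma\subset\mathcal X$ be the uniform grid with $2^q$ points per axis, endpoints included, where $q=O(\log M)$. A *small circuit* is a Boolean circuit of size $\tilde O(1)$. It reads a grid point through its binary index, and its numerical outputs are signed fixed-point numbers.

**Definition 3.** A function $G:\Gamma\to\mathbb R$ is *readable from $n$ bits* if there are a table $y\in\{\pm1\}^n$ and two small circuits as follows. The first maps $z\in\Gamma$ to addresses $i_1(z),\dots,i_R(z)$. The second computes $G(z)$ from $z$ and the entries of $y$ at these addresses.

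Lemma 1 in the appendix defines a linear map $G\mapsto\bar G$ from functions on $\Gamma$ to functions on $\mathcal X$. The value $\bar G(x)$ is a convex combination of values of $G$ within one mesh width of $x$.

## 4. Main Theorems

The results of this section do not depend on a function class. All proofs are in the appendix.

### 4.1 Approximation

**Theorem 1.** *Let $G$ be readable from $n$ bits, where*
$$n\le\tfrac1{36}\min\{M/\log M,\ (M/k)^2\},$$
*and let $G_1,\dots,G_M:\Gamma\to\mathbb R$ be computed by small circuits. There is an admissible plain CNN $f$ with $M$ blocks, $O(1)$ channels and $\rho=1/M$ such that, for every $(k,M)$-lesion $\lambda=(\pi,S)$,*
$$f^\lambda=\bar G+\sum_{m\notin S}\bar G_m .$$

The second term is an ordinary ensemble. The first is reproduced exactly after every lesion, which no ensemble can do for a nonconstant function.

**Proposition 1.** *For every nonconstant continuous $f^\circ$ there is $c>0$ such that every block-sparse FNN with $M$ blocks, of any size, satisfies $\|e_{f,f^\circ}\|_{L^2}\ge ck/M$.*

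### 4.2 Capacity

Our second theorem says that the predictions which survive all lesions have a short description.

**Theorem 2.** *There is a set $\mathcal N$ of measurable functions $\mathcal X\to\{\pm1\}$ with*
$$\log|\mathcal N|=\tilde O\big(M_*(k,w)\big)$$
*and the following property. For every admissible masked CNN or block-sparse FNN $f$, there is $F\in\mathcal N$ such that, for all $x\in\mathcal X$ and $y\in\{\pm1\}$,*
$$\min_\lambda\, y f^\lambda(x)\ge \exp(-\log^aM)\quad\Longrightarrow\quad F(x)=y.$$

The proof uses only that blocks and hidden states can be rounded to polylogarithmically many bits. Its core, Lemma 4, applies to any architecture with this property.

## 5. Application

In this section the order is arbitrary, so $w=M$ and $M_*=\min\{M,(M/k)^2\}$.

### 5.1 Barron Class

Let $\mathcal B$ consist of the functions $x\mapsto\operatorname{Re}\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$ on $\mathcal X$ with $\int(1+|\omega|)^2|\hat f(\omega)|\,d\omega\le1$.

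**Corollary 1.** *Both $\mathcal E^{\rm plain}_{k,M}(\mathcal B)$ and $\mathcal E^{\rm masked}_{k,M}(\mathcal B)$ are $\tilde\Theta\big(M_*^{-\frac12-\frac2D}\big)$. A constant number of channels suffices.*

The exponent is the classical one for sparse trigonometric approximation (DeVore and Temlyakov, 1995). CNNs keep it under $\sqrt M$ deletions, whereas Proposition 1 then limits block-sparse FNNs to the rate $M^{-1/2}$.

### 5.2 Hölder Class

For $\beta>0$, let $\mathcal H^\beta$ consist of the functions whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $1$, and whose derivatives of that top order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $1$.

**Corollary 2.** *Both $\mathcal E^{\rm plain}_{k,M}(\mathcal H^\beta)$ and $\mathcal E^{\rm masked}_{k,M}(\mathcal H^\beta)$ are $\tilde\Theta(M_*^{-\beta/D})$, and a constant number of channels suffices. In contrast,*
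$$\mathcal E^{\rm FNN}_{k,M}(\mathcal H^\beta)=\tilde\Theta\big(k/M+M_*^{-\beta/D}\big).$$

For $\beta>D$, a single deletion already prevents block-sparse FNNs from attaining $M^{-\beta/D}$. For $k=\sqrt M$, the two architectures have different exponents exactly when $\beta>D/2$.

Now consider $N$ independent observations $Y=f^\circ(X)+\xi$, with $X$ uniform on $\mathcal X$ and independent centered Gaussian noise of fixed variance. Call an estimator $\hat f$, with values in the admissible networks, *robustly optimal* if

$$\sup_{f^\circ\in\mathcal H^\beta}\mathbb E\,\|e_{\hat f,f^\circ}\|_{L^2}^2=\tilde O\big(N^{-\frac{2\beta}{2\beta+D}}\big).$$

This is the minimax rate, although the lesion may depend on both the sample and the test point.

**Corollary 3.** *Let $M_0=N^{D/(2\beta+D)}$ and $1\le k\le N^{O(1)}$, and consider networks with $\log M\asymp\log N$. The number of blocks necessary and sufficient for a robustly optimal estimator is*
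$$\tilde\Theta\big(M_0+k\sqrt{M_0}\big)$$
*for plain or masked CNNs. For block-sparse FNNs it is $\tilde\Theta\big(M_0+k\sqrt{M_0}+kN^{\beta/(2\beta+D)}\big)$.*

## 6. Optimal CNNs with Nearly Ordered Blocks

When $w<M$, Theorem 2 leaves room for a better rate. Masked CNNs can use this room, because they can decode one group of blocks, keep the result, and erase their working memory before the next group.

**Theorem 3.** *Fix $\kappa<1$ and let $k\le M^\kappa$. Let $G$ be readable from $n$ bits, where*
$$n\le M_*(k,w)\exp(-C_0\log M/\log\log M)$$
*and $C_0$ is a sufficiently large absolute constant. There is an admissible masked CNN $f$ with $M$ blocks such that $f^\lambda=\bar G$ for every $(k,w)$-lesion.*

This construction uses polylogarithmically many channels.

**Corollary 4.** *For $k\le M^\kappa$ and every $w$,*
$$\mathcal E^{\rm masked}_{k,w}(\mathcal H^\beta)=M_*(k,w)^{-\beta/D}\,M^{o(1)}.$$

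Thus the exponent of the intact network is retained exactly when $k\sqrt w\le M^{1+o(1)}$. If the order is kept, this allows $M^{0.99}$ deletions.

## 7. Conclusion

Block-sparse FNNs, ResNet-type CNNs and masked CNNs share the same Hölder rate when intact, but lesions distinguish them. Interaction between blocks removes the error $k/M$ of an ensemble. Masks and a fixed order raise the number of harmless deletions from $\sqrt M$ to nearly $M$. Under arbitrary reordering, the square-root threshold holds for every admissible CNN.

We have not determined the rate of plain CNNs when the order is kept, and Table 1 gives only bounds for that case. Our blocks have polylogarithmic depth, and the rates for constant-depth blocks are open. Finally, our results show that robust networks exist, not that gradient methods find them.

# Appendix

## A. Notation

Logarithms are natural. For a distribution $\mu$ and a function $\varphi$, we write $\mu(\varphi)$ for the expectation. Constants in $\lesssim$ may depend on $D$ and $\beta$. A ReLU network is *small* if its depth is $\tilde O(1)$ and its parameters are bounded by $\exp(\tilde O(1))$. Signed values pass through ReLU layers as pairs of positive and negative parts.

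## B. Proof of Theorem 1

### B.1 Proof Overview

We first show that CNNs can execute simple register programs, one instruction per block, in a way that respects lesions. We then write a program that reads the table by voting.

### B.2 From Circuits to Networks

**Lemma 1.** *There are functions $h_0,\dots,h_D:\mathcal X\to[0,1]$ with sum $1$, and maps $z_e:\mathcal X\to\Gamma$ with $\|z_e(x)-x\|_\infty\le2/(2^q-1)$, with the following property.*

*Let $G(z,u)$ be a small circuit whose inputs are $z\in\Gamma$ and a list $u$ of $r$ nonnegative integers. For each $e$ there is a small network of width $O(1+r)$, with input $(x,u)$ and two outputs, such that:*

1. *If $h_e(x)>0$ and $u$ is a valid input, the outputs are $G(z_e(x),u)$ and $h_e(x)G(z_e(x),u)$.*
2. *If $h_e(x)=0$, the second output is $0$ for every real $u$.*

We define $\bar G(x)=\sum_eh_e(x)G(z_e(x))$.

*Proof.* Put $Q=2^q$, $\delta=1/(8(D+1))$, and

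$$t_{e,i}=\frac{(Q-1)(x_i+1)}2+\frac e{D+1}\in[0,Q).$$

Let $z_e(x)$ be the grid point with index $(\lfloor t_{e,i}\rfloor)_i$. Define

$$\gamma_e=\min\Big\{1,\ \sigma\big(\delta^{-1}\min_i\operatorname{dist}(t_{e,i},\mathbb Z)-1\big)\Big\},\qquad h_e=\max_{e'\le e}\gamma_{e'}-\max_{e'<e}\gamma_{e'},$$

where an empty maximum is $0$. For each $i$, at most one $e$ has $\operatorname{dist}(t_{e,i},\mathbb Z)<2\delta$. There are $D+1$ values of $e$, so some $\gamma_e$ equals $1$, and hence $\sum_eh_e=1$.

On $[0,Q]$, the function $2\operatorname{dist}(t,\mathbb Z)$ is the $(q+1)$-fold iterate of the tent map evaluated at $t/Q$. Thus $h_e$ is a small network of constant width.

If $h_e(x)>0$, every $t_{e,i}$ is at distance more than $\delta$ from $\mathbb Z$. For such a number, or for an integer, $t\in[0,2^{j+1})$ has leading binary digit

$$\sigma\big((t-2^j)/\delta+1\big)-\sigma\big((t-2^j)/\delta\big).$$

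Subtracting its contribution and repeating extracts all input bits of the circuit.

Store the bits computed so far as the binary digits of one integer. To read a bit, copy this integer and extract digits from the copy. A NAND gate is $1-\sigma(b+b'-1)$. Hence a circuit of size $s$, counting its inputs, needs depth $O(s^2)$, width $O(1+r)$ and parameters $2^{O(s)}$.

The circuit's output has the form $\sum_jc_jb_j$, with constants $c_j$ and bits $b_j$. This is the first output of the network. The second is $\sum_jc_j\min\{h_e,\sigma(b_j)\}$. ∎

### B.3 From Programs to CNNs

A *program* has an input $z\in\Gamma$, a real accumulator, and $r=\tilde O(1)$ nonnegative integer registers. The accumulator and the registers start at zero. Each register has a level in $[\ell]$, where $\ell\le r$. Each of the $M$ instructions does the following simultaneously:

- It clears a fixed set of registers.
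- It adds to each register a nonnegative integer, computed by a small circuit from $z$ and the old contents of registers of strictly lower level.
- It adds to the accumulator a number computed by a small circuit from $z$ and the old contents of all registers.

A register that is both cleared and incremented ends up holding the increment. Increments are less than $2^p$ for some $p=\tilde O(1)$, and the circuits accept all register values below $M2^p$. The program is therefore defined under every lesion $\lambda$. Let $A^\lambda(z)$ be its final accumulator.

**Lemma 2.** *For every program there is an admissible masked CNN $f$ with $\rho=1/M$ and $O(r^2)$ channels such that $f^\lambda=\overline{A^\lambda}$ for every lesion. If no instruction clears a register, the CNN is plain.*

*Proof.* We run $D+1$ copies of the program, on the inputs $z_e(x)$. Let $\theta\in(0,1]$ be chosen below.

The first channel always holds $x$. Each copy of a level-$j$ register has its own channel, whose first position holds $\theta^j$ times the register's value. Clearing is done by the masks. The accumulator increments of the copies are combined with weights $h_e(x)$. The positive and negative parts of the combination, multiplied by $\theta^{\ell+1}$, are added to two further channels.

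The first $D$ layers of a branch use shifts to collect $x_1+1,\dots,x_D+1$ at the first position, while copying the registers. Later layers use only the first filter tap. They therefore act at the first position as an arbitrary fully-connected network, and register channels at other positions have no effect on it.

We use these layers to run the networks of Lemma 1 in parallel. A copy with $h_e(x)>0$ is simulated exactly. A copy with $h_e(x)=0$ changes only its own registers and contributes zero to the accumulator.

It remains to check the norms. Let $\Psi$ compute an increment at level $j$, where the accumulator counts as level $\ell+1$. It reads channels with contents $u_i$ and levels $j_i<j$. By homogeneity of the ReLU,

$$\theta^j\Psi\big(x+1,(\theta^{-j_i}u_i)_i\big)=\theta\,\Psi'\big(\theta^{j-1}(x+1),(\theta^{j-1-j_i}u_i)_i\big),$$

where $\Psi'$ is $\Psi$ with its biases multiplied by $\theta^{j-1}$. No negative power of $\theta$ appears on the right. So every branch is $\theta$ times an $L$-layer network with parameters bounded by some $B_0\ge1$. Here $L$, $C$ and $\log B_0$ are $\tilde O(1)$ and do not depend on $\theta$.

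Following the rescaling of Oono and Suzuki, absorb the factor $\theta$ by multiplying the weights of layer $l$ by $\theta^{1/L}$ and its biases by $\theta^{l/L}$. The choice $\theta=(CKB_0)^{-L}/M$ gives $\rho=1/M$. The nonzero readout weights are $\pm\theta^{-\ell-1}$, so $\log B^{\rm fc}=\tilde O(1)$. ∎

### B.4 Votes

**Lemma 3.** *Let $y\in\{\pm1\}^n$ and $V\ge15n\log(2n)$. There are signed parities $v_1,\dots,v_V:[n]\to\{\pm1\}$ of the address bits such that, for every $i$,*
$$y_i\sum_{m=1}^Vv_m(i)>\frac V{3\sqrt n}.$$

*Proof.* Pad $y$ with ones to a length less than $2n$ that is a power of two. Expand it in parities as $y=\sum_\xi\hat y(\xi)\chi_\xi$. By Parseval's identity, $\|\hat y\|_1\le\sqrt{2n}$.

Choose each $v_m$ independently, equal to $\operatorname{sgn}(\hat y(\xi))\chi_\xi$ with probability $|\hat y(\xi)|/\|\hat y\|_1$. Then $\mathbb E\,y_iv_m(i)\ge1/\sqrt{2n}$. By Hoeffding's inequality, the claim fails for a given $i$ with probability at most $e^{-V/(15n)}\le1/(2n)$. A union bound finishes the proof. ∎

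### B.5 Proof of Theorem 1

Apply Lemma 3 to the table of $G$ with $V=M$. The margin exceeds $M/(3\sqrt n)\ge2k\ge k+1$.

We use two registers of level $1$. The first counts executed instructions. The second holds tallies $Z_1,\dots,Z_R$ in separate bit fields, each able to store numbers up to $M$. Instruction $m$ does three things:

1. It increments the counter, and it increments $Z_j$ whenever $v_m(i_j(z))=1$.
2. It adds $G_m(z)$ to the accumulator.
3. If the old counter equals $t_0=M-k-1$, it takes $\operatorname{sgn}(2Z_j-t_0)$ as the table entry at $i_j(z)$, evaluates $G(z)$, and adds the result to the accumulator.

At least $M-k$ instructions are executed, so exactly one performs step 3. At that time, $2Z_j-t_0$ is the sum of all but $k+1$ votes and therefore has the correct sign. Thus $A^\lambda=G+\sum_{m\notin S}G_m$. No register is cleared, and Lemma 2 gives the theorem. ∎

## C. Proof of Theorem 2

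### C.1 Proof Overview

After rounding, a network is a word over a finite alphabet acting on a finite set of states. We guess the distribution of letters in each window of length $w$, and compute a value function from the guess. If the guess passes certain bounded tests, an adversary can force the output to agree with the sign of this value function. That sign must then equal every prediction that survives all lesions. If a test fails, we name it and improve the guess. The list of failed tests is the short description.

### C.2 Finite Systems

Let $\Sigma$ and $\Omega$ be finite sets with at least two elements. Each letter $c\in\Sigma$ acts on $\Omega$ by an arbitrary map $u\mapsto cu$. Fix an output map $o:\Omega\to\{\pm1\}$. A word in $\Sigma^M$ *decides $u$ with value $y$* if every $(k,w)$-lesion of the word, started at $u$, ends in a state with output $y$.

**Lemma 4.** *There is a family $\mathcal N_0$ of functions $\Omega\to\{\pm1\}$ with*
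$$\log|\mathcal N_0|\le C_1M_*(k,w)\,\log|\Sigma|\,\log(M|\Omega|),$$
*where $C_1$ is absolute, such that each word agrees with some member of $\mathcal N_0$ on all states it decides.*

*Proof.* Taking one function per word gives $\log|\mathcal N_0|\le M\log|\Sigma|$. This suffices unless $M_*=M^3/(wk^2)$ and

$$6M\sqrt{\log|\Omega|/w}\le k/8. \tag{1}$$

We therefore assume both.

Split $[M]$ into $J\le2M/w$ intervals $I_1,\dots,I_J$ of length at most $w$. Write $j(t)$ for the index of the interval containing $t$. Fix a word, and let $p_j$ be the empirical distribution of its letters in $I_j$.

**Step 1: The value function.** A *guess* is a tuple $\mu=(\mu_1,\dots,\mu_J)$ of distributions on $\Sigma$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Starting from $\Phi_M=\frac k2\,o$, define backwards in $t$

$$\varphi_{t,u}(c)=\operatorname{clip}\big(\Phi_t(cu)-\Phi_t(u)\big),\qquad \Phi_{t-1}(u)=\Phi_t(u)+\mu_{j(t)}(\varphi_{t,u}).$$

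These functions depend only on the guess, not on the word. The discrepancy between the guess and the word is

$$\operatorname{disc}(\mu)=\sum_j|I_j|\max_{t\in I_j,\ u\in\Omega}\big|p_j(\varphi_{t,u})-\mu_j(\varphi_{t,u})\big|.$$

**Step 2: A guess with small discrepancy predicts every decision.** Suppose that $\operatorname{disc}(\mu)\le k/8$ and $\Phi_0(u_0)\le0$. We find a lesion that gives output $-1$ from $u_0$.

Shuffle each interval uniformly and independently, and let $c_t$ be the letter now in position $t$. Delete this letter if

$$\Phi_t(c_tu_{t-1})-\Phi_t(u_{t-1})>1.$$

In that case put $d_t=1$ and $u_t=u_{t-1}$. Otherwise put $d_t=0$ and $u_t=c_tu_{t-1}$. In both cases,

$$\Phi_t(u_t)-\Phi_{t-1}(u_{t-1})+d_t\le\varphi_{t,u_{t-1}}(c_t)-\mu_{j(t)}(\varphi_{t,u_{t-1}}). \tag{2}$$

Indeed, a deleted letter has $\varphi_{t,u_{t-1}}(c_t)=1$, which gives equality. For a retained letter, the increment of $\Phi_t$ is at most $1$, so clipping cannot decrease it.

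Let $p^{(t)}$ be the empirical distribution of the $r_t$ letters of the current interval that lie in positions $t$ and later. Given the past, $c_t$ has distribution $p^{(t)}$.

These $r_t$ letters are a uniform sample without replacement from the interval. For a fixed function with values in $[-1,1]$, the centered sample mean is sub-Gaussian with variance proxy $1/r_t$ (Hoeffding, 1963, Theorem 4). Hence

$$\mathbb E\max_{u\in\Omega}\big(p^{(t)}(\varphi_{t,u})-p_{j(t)}(\varphi_{t,u})\big)\le\sqrt{2\log|\Omega|/r_t}.$$

The maximum over $u$ takes care of the dependence of $u_{t-1}$ on the past. The sum of these bounds over $t$ is at most $2J\sqrt{2w\log|\Omega|}$, which is at most $k/8$ by (1). Summing (2) therefore gives

$$\mathbb E\Big[\Phi_M(u_M)+\sum_td_t\Big]\le\Phi_0(u_0)+\operatorname{disc}(\mu)+\frac k8\le\frac k4 .$$

Some outcome satisfies this bound. For that outcome, $\Phi_M(u_M)=-k/2$ and $\sum_td_t\le3k/4$. It is thus a $(k,w)$-lesion with output $-1$.

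Replacing $o$ by $-o$ negates every $\Phi_t$ and preserves the discrepancy. So $\Phi_0(u_0)\ge0$ likewise gives a lesion with output $+1$. It follows that the value of every decided state $u_0$ is $\operatorname{sgn}\Phi_0(u_0)$.

**Step 3: Some good guess has a short description.** Start with uniform distributions $\mu_j$. While $\operatorname{disc}(\mu)>k/8$, choose in each interval a maximizing pair $(t,u)$ and a sign. This gives functions $\psi_j=\pm\varphi_{t,u}$ with

$$\sum_j|I_j|\big(p_j(\psi_j)-\mu_j(\psi_j)\big)>k/8 .$$

Replace $\mu_j$ by the distribution proportional to $\mu_je^{\eta\psi_j}$, where $\eta=k/(8M)$.

Hoeffding's lemma gives $\log\mu_j(e^{\eta\psi_j})\le\eta\mu_j(\psi_j)+\eta^2/2$. So each round decreases the nonnegative quantity $\sum_j|I_j|\operatorname{KL}(p_j\|\mu_j)$ by at least

$$\frac{\eta k}8-\frac{M\eta^2}2=\frac{k^2}{128M}.$$

Its initial value is at most $M\log|\Sigma|$. The procedure therefore stops within $128(M/k)^2\log|\Sigma|$ rounds.

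Each round has at most $(2M|\Omega|)^J$ possible choices. The sequence of choices determines the final guess without reference to the word, because each guess determines its own tests.

Let $\mathcal N_0$ contain $\operatorname{sgn}\Phi_0$, with $\operatorname{sgn}0=1$, for every sequence of choices of at most this length. Then

$$\log|\mathcal N_0|=O\big((M/k)^2\log|\Sigma|\cdot J\log(M|\Omega|)\big),$$

which is the claimed bound. ∎

### C.3 Proof of Theorem 2

Consider an admissible masked CNN. For large $M$ we have $\rho\le1$, and hence $CKB^{\rm conv}\le1$. In the maximum norm, every layer is $1$-Lipschitz, every block is $(1+\rho)$-Lipschitz, and $\|g_m(0)\|\le L$. All states in all lesioned runs thus have norm at most

$$U=\lceil(1+ML)\exp(\log^aM)\rceil.$$

Let $1/\tau$ be an integer, and round the parameters toward zero to multiples of $\tau$. On states of norm at most $U$, this changes the output of a block by at most $\tau L(CK(U+L)+1)$.

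Let $\Omega$ be the set of points of $\tau\mathbb Z^{D\times C}$ with norm at most $U$. Let $\Sigma$ be the set of blocks, masks included, whose parameters lie in $\tau\mathbb Z\cap[-1,1]$. A letter acts by applying the block and rounding each coordinate to the nearest allowed value. The initial state is rounded in the same way.

Under any lesion, the distance between the exact and rounded states satisfies $\epsilon_0\le\tau$ and

$$\epsilon_t\le(1+\rho)\epsilon_{t-1}+\tau\big(1+L(CK(U+L)+1)\big).$$

The final outputs therefore differ by at most $\tau\exp(\tilde O(1))$, including the effect of rounding the readout. Choose $\tau$ with $\log(1/\tau)=\tilde O(1)$ so that this difference is less than $\exp(-\log^aM)$. Then $\log|\Sigma|$ and $\log|\Omega|$ are $\tilde O(1)$.

Let $o$ be the sign of the rounded readout. If $(x,y)$ satisfies the hypothesis of the theorem, the rounded word decides the rounded initial state with value $y$. Apply Lemma 4 and compose its functions with the rounding of the input. Finally, take the union over the $\exp(\tilde O(1))$ choices of $L$, $C$ and the rounded readout.

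For a block-sparse FNN, take the state to be $x$ together with the running sum. Each summand is bounded by $\exp(\tilde O(1))$, and so is its Lipschitz constant in $x$ and in its parameters. The input is rounded once and never changes, so rounding errors simply add. The same argument applies. ∎

## D. Proofs of Proposition 1 and Corollaries 1–3

### D.1 Proof of Proposition 1

Choose two sets of positive measure on which the values of $f^\circ$ are separated by some $\delta>0$. Put $\epsilon=\|e_{f,f^\circ}\|_{L^2}$. These sets contain points $x,x'$ with $f^\circ(x)-f^\circ(x')\ge\delta$ at which $e_{f,f^\circ}\le C'\epsilon$, where $C'$ depends only on $f^\circ$.

If $C'\epsilon\ge\delta/4$, we are done. Otherwise $f(x)-f(x')\ge\delta/2$. This difference is a sum of $M$ block contributions, and the $k$ largest of them add up to at least $k\delta/(2M)$. Deleting those blocks changes the difference by at most $4C'\epsilon$. Hence $\epsilon\ge k\delta/(8C'M)$. ∎

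### D.2 Lower Bounds

**Lemma 5.** *Let $(\mathcal C,\gamma)$ be $(\mathcal H^\beta,\beta/D)$ or $(\mathcal B,\frac12+\frac2D)$. For all $k$ and $w$, some $f^\circ\in\mathcal C$ satisfies*
$$\|e_{f,f^\circ}\|_{L^2}=\tilde\Omega\big(M_*(k,w)^{-\gamma}\big)$$
*uniformly over admissible networks $f$.*

*Proof.* Divide $\mathcal X$ into $n=P^D$ equal cubes with centers $x_i$. Let $\psi$ be smooth, supported in $(-1,1)^D$, and equal to $1$ on $[-\frac12,\frac12]^D$. For $y\in\{\pm1\}^n$, put

$$f_y=A\sum_iy_i\psi\big(P(\cdot-x_i)\big),\qquad A=cn^{-\gamma}.$$

The Hölder norm of $f_y$ is $O(AP^\beta)$. For the Barron norm, disjointness of the supports gives $\|\partial^\alpha f_y\|_{L^2(\mathbb R^D)}\lesssim AP^{|\alpha|}$ for $|\alpha|\le D+2$. Cauchy–Schwarz with the weight $(1+|\omega|/P)^{D+2}$, followed by Plancherel's theorem, bounds the Barron norm by $O(AP^{2+D/2})$. Thus $f_y\in\mathcal C$ for a sufficiently small constant $c$.

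Take the least $P$ with $2^{n/2}>|\mathcal N|$, where $\mathcal N$ is given by Theorem 2. Then $n=\tilde O(M_*)$ and $A/2\ge\exp(-\log^aM)$.

Suppose that every $f_y$ has an admissible network $f$ with $\|e_{f,f_y}\|_{L^2}^2\le2^{-D}A^2/80$. The set where $e_{f,f_y}>A/2$ then has measure at most $2^{-D}/20$.

Call the concentric cube of half the side length the *core* of a cube. The cores have total measure $2^{-D}$. For all but $n/10$ indices $i$, the function $F\in\mathcal N$ associated with $f$ therefore equals $y_i$ on more than half of the $i$-th core. So $F$ determines $y$ up to Hamming distance $n/10$.

A Hamming ball of that radius has at most $2^{n/2}$ points. This gives $2^n\le2^{n/2}|\mathcal N|$, a contradiction. ∎

Lemma 5 and Proposition 1 give all lower bounds in Corollaries 1, 2 and 4.

For the upper bounds, choose $q=O(\log M)$ so that passing from $\Gamma$ to $\mathcal X$ costs at most $M^{-2}$ for $\mathcal B$ and $M^{-\beta-2}$ for $\mathcal H^\beta$. If $M_*$ is too small to permit the choices below, the zero network already satisfies the claimed bound.

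### D.3 Upper Bound in Corollary 1

Let $P\le M$ be a power of two. Split $f^\circ=f_1+f_2+f_3$ according to $|\omega|\le P$, $P<|\omega|\le M$ and $|\omega|>M$. Then $|f_3|\le M^{-2}$.

Divide $\mathcal X$ into $P^D$ equal cubes. On a cube with center $x_i$, the Taylor polynomial of $f_1$ of degree $t$ has error at most $D^{(t+1)/2}/(t+1)!$. This is at most $M^{-2}$ for some $t=O(\log M)$. The coefficients in the variable $P(x-x_i)$ are bounded by $1$. Storing each to $O(\log M)$ bits gives a function $G$, readable from $\tilde O(P^D)$ bits, with $|G-f_1|\lesssim M^{-2}$ on $\Gamma$.

Next, write $f_2(x)=v\,\mathbb E\cos(\omega\cdot x+b)$ for a suitable distribution of $(\omega,b)$, where $v\le P^{-2}$. By Hoeffding's inequality and a union bound over $\Gamma$, there are $M$ samples for which $\sum_m\frac vM\cos(\omega_m\cdot z+b_m)$ is within $O(v\sqrt{\log M/M})$ of $f_2$ on $\Gamma$. Since $|\omega_m|\le M$, a small circuit $G_m$ computes the $m$-th term to accuracy $M^{-3}$.

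Choose $P$ as large as Theorem 1 allows, so that $P^D=\tilde\Theta(M_*)$. After any lesion, the error is

$$\tilde O\big(P^{-2}(M^{-1/2}+k/M)+M^{-2}\big)=\tilde O\big(M_*^{-\frac12-\frac2D}\big),$$

because $M^{-1/2}$ and $k/M$ are both at most $M_*^{-1/2}$. ∎

### D.4 Upper Bounds in Corollary 2

**Lemma 6.** *Let $f^\circ\in\mathcal H^\beta$ and $2^{JD}\le M$. There are $R=O(\log^2M)$ tables $y^{(r)}\in\{\pm1\}^{n_r}$, whose lengths $n_r\le2^{JD}$ are powers of two, and small circuits $i_r,\psi_r$ such that $|\psi_r|\lesssim n_r^{-\beta/D}$ and*
$$\max_{z\in\Gamma}\Big|f^\circ(z)-\sum_r\psi_r(z)\,y^{(r)}_{i_r(z)}\Big|\lesssim2^{-J\beta}.$$

*Proof.* For $0\le j\le J$, partition $\mathcal X$ into $2^{jD}$ nested dyadic cubes. Let $x_j$ be the center of the level-$j$ cube containing $z$. Let $P_j$ be the Taylor polynomial of $f^\circ$ at $x_j$ of degree $\lceil\beta\rceil-1$, and put $P_{-1}=0$.

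We have $|f^\circ(z)-P_J(z)|\lesssim2^{-J\beta}$. Also, $|P_j-P_{j-1}|\lesssim2^{-j\beta}$ on the level-$j$ cube. By equivalence of norms on polynomials,

$$(P_j-P_{j-1})(z)=C'2^{-j\beta}\sum_{|\alpha|<\beta}a_{j,\alpha}\big(2^j(z-x_j)\big)^\alpha ,$$

where $a_{j,\alpha}\in[-1,1]$ depends only on the cube.

Expand each coefficient as $\sum_{b\ge1}2^{-b}y_b$ with $y_b=\pm1$, and keep $O(\log M)$ terms. Each triple $(j,\alpha,b)$ gives a table indexed by the level-$j$ cubes. Its multiplier, computed to $O(\log M)$ bits, is $\psi_r$. ∎

**CNNs.** Concatenating the tables shows that the sum in Lemma 6 is readable from $R2^{JD}$ bits. Apply Theorem 1 with $G_m=0$ and the largest permitted $J$. Then $2^{JD}=\tilde\Theta(M_*)$, which gives the claim.

**Block-sparse FNNs.** Put $M'=\lfloor M/(2R)\rfloor$, and take the largest $J$ with $2^{JD}\le\min\{M',M_*\}$. Expand each table in parities. Its coefficients satisfy $\|\hat y^{(r)}\|_1\le\sqrt{n_r}$.

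Split the term $\psi_r(z)\hat y^{(r)}(\xi)\chi_\xi(i_r(z))$ into $\lceil M'|\hat y^{(r)}(\xi)|/\sqrt{n_r}\rceil$ equal parts. This produces at most $2M'$ parts per table, and so at most $M$ in total. Each part is bounded by $\tilde O(n_r^{1/2-\beta/D}/M)$.

A small circuit $G_m$ computes each part to accuracy $M^{-\beta-3}$. By Lemma 1, $\bar G_m$ is a small network of constant width, and we use it as a block. Deleting $k$ blocks adds an error of

$$\tilde O\Big(\frac kM\max\{1,M_*^{1/2-\beta/D}\}\Big)=\tilde O\Big(\frac kM+M_*^{-\beta/D}\Big),$$

since $k/M\le M_*^{-1/2}$. ∎

### D.5 Proof of Corollary 3

Put $\epsilon=N^{-\beta/(2\beta+D)}$. The class $\mathcal H^\beta$ has a sup-norm $\epsilon$-net $\mathcal F\subset\mathcal H^\beta$ with $\log|\mathcal F|\lesssim\epsilon^{-D/\beta}=M_0$ (Kolmogorov and Tikhomirov, 1959).

Least squares over a finite, uniformly bounded class has expected squared $L^2$ error

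$$O\Big(\min_{f\in\mathcal F}\|f-f^\circ\|_\infty^2+\frac{\log|\mathcal F|}N\Big)$$

(Schmidt-Hieber, 2020, Lemma 4). Here this is $O(\epsilon^2)$. Replace the selected function by its network from Corollary 2. The result is robustly optimal if $M_*\ge M_0$ and, in the FNN case, also $k/M\le\epsilon$.

Conversely, a robustly optimal estimator yields, for each $f^\circ$, at least one admissible network with $\|e_{f,f^\circ}\|_{L^2}=\tilde O(\epsilon)$. Lemma 5 forces $M_*=\tilde\Omega(M_0)$, that is, $M=\tilde\Omega(M_0+k\sqrt{M_0})$. For FNNs, Proposition 1 also forces $M=\tilde\Omega(k/\epsilon)$. ∎

## E. Proofs of Theorem 3 and Corollary 4

There are binary codes of constant rate that correct a constant fraction of errors in polynomial time (Spielman, 1996). After padding, this gives an absolute integer $c\ge2$ with the following property. For every $s$, some code $\{\pm1\}^s\to\{\pm1\}^{cs}$ corrects $s$ errors with a decoding circuit of size $s^{O(1)}$. We take $s=\lceil\log M\rceil$.

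If $w>M/13$, then $M_*(k,w)\le13M_*(k,M)$, and Theorem 1 suffices. Assume from now on that $w\le M/13$.

**Parameters.** Let $w'=\max\{w,100\}$, and let $d\ge0$ be the largest integer with $13(cs)^dw'\le M$. Put

$$V=\Big\lfloor\frac M{13(cs)^d}\Big\rfloor,\qquad k_0=\lfloor k/s^d\rfloor+1,\qquad k_j=s^jk_0,$$

$$n_0=\Big\lfloor\min\Big\{\frac V{15\log V},\ \Big(\frac V{6k_0}\Big)^2\Big\}\Big\rfloor .$$

Then $w'\le V\le csw'$, $k_d>k$, and $c^d=\exp(O(\log M/\log\log M))$. Moreover,

$$s^d\ge\frac M{26c^dV},\qquad \frac V{k_0}\ge\frac12\min\Big\{V,\ \frac M{26c^dk}\Big\}.$$

Since $k\le M^\kappa$, it follows that $n_0\ge1$ and $k_0\le V$. It also follows that

$$s^dn_0\gtrsim\frac{M_*(k,w)}{c^{3d}\log M}.$$

For sufficiently large $C_0$, we can therefore index the table of $G$, after padding, by $[s]^d\times[n_0]$.

**Segments.** The program consists of segments, each followed by $2w$ empty instructions. A $(k,w)$-lesion may reorder instructions within a segment, but it preserves the order of the segments.

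For a table indexed by $[s]^j\times[n_0]$, we construct a routine $\mathsf{Read}_j$ with a target register of level $j+2$. Apart from its target, it changes only registers of lower level. It has the following guarantee.

> If fewer than $k_j$ of its instructions are deleted, then, whatever the initial register contents, the target ends up holding the $R$ table entries indexed by the last $j+1$ components of $i_1(z),\dots,i_R(z)$.

**The routine $\mathsf{Read}_0$.** There are three segments:

1. There are $k_0$ copies of an instruction that clears a level-$1$ tally register.
2. There are $V$ instructions that tally the positive votes of Lemma 3, as in Section B.5.
3. There are $k_0$ copies of an instruction that overwrites the target with the bits $\operatorname{sgn}(2Z_r-V)$.

If fewer than $k_0$ instructions are deleted, the first and third segments each retain a copy. Each $2Z_r-V$ differs from the full sum of votes by less than $2k_0\le V/(3\sqrt{n_0})$. All signs are thus correct.

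**The routine $\mathsf{Read}_j$.** Encode the table along its first index. This gives $cs$ tables indexed by $[s]^{j-1}\times[n_0]$. Run $\mathsf{Read}_{j-1}$ on each in turn, with separate targets of level $j+1$ and shared registers at lower levels. Then append $k_j$ copies of one decoding instruction. For each address, it decodes the $cs$ stored bits and selects the required message bit. It overwrites the target with the results.

If fewer than $k_j=sk_{j-1}$ instructions are deleted, fewer than $s$ subroutines fail. The code corrects their errors, and at least one decoding instruction survives. This proves the guarantee by induction.

**The whole program.** Run $\mathsf{Read}_d$, followed by $k+1$ copies of a final instruction. That instruction increments a separate counter. If the old counter was zero, it evaluates $G(z)$ from the target and adds the result to the accumulator. Since $k<k_d$, every lesion gives $A^\lambda=G$.

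Let $\ell_j$ be the length of $\mathsf{Read}_j$, including empty instructions. Then $\ell_0\le9V$ and $\ell_j\le cs\,\ell_{j-1}+3s^jV$, so $\ell_d\le12(cs)^dV$. Since $k+1\le s^dV$, the whole program has at most $13(cs)^dV\le M$ instructions. We pad it to length $M$.

The program uses $O(1+ds)=O(\log^2M)$ registers, so Lemma 2 proves Theorem 3. ∎

For Corollary 4, apply Theorem 3 to the concatenated tables of Lemma 6, with $2^{JD}=M_*(k,w)M^{-o(1)}$. The matching lower bound is Lemma 5. ∎
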